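\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\Sig}{\bm{\Sigma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Regret Analysis of\\ Bayesian Bandit Beamforming for RIS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson sampling allows a link assisted by a reconfigurable intelligent surface (RIS) to learn its channel while it carries data. Xu, Chen, and Kam recently bounded the Bayesian regret of this policy under a condition on the growth of the accumulated information. Their proof combines a perturbation lemma for phase alignment with the matrix Azuma inequality. This paper gives a shorter, self-contained proof that needs neither. Probability matching removes the comparison between two phase configurations, and the convexity of one scalar function controls the information matrix in the Frobenius norm. Under the same hypotheses, the resulting bound is at most half of the original one at every horizon. As a supplement, we show that the regret over $T$ slots is $O(\sqrt{T\log T})$ without any growth condition. We also show that, with two or more reflecting elements, the assumed growth cannot persist as $T\to\infty$.
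\end{abstract}

\section{Introduction}

A reconfigurable intelligent surface (RIS) strengthens a blocked wireless link by bringing many reflected signals into phase at the receiver. The right phases depend on a cascaded channel that the surface cannot measure itself. Xu, Chen, and Kam \cite{XCK} treat the choice of phases as a Bayesian bandit problem and solve it by Thompson sampling. Their main guarantee \cite[Theorem~2]{XCK} is a finite-horizon bound on the received-power regret. It gives sublinear regret if the smallest eigenvalue of the accumulated conditional information grows like $t^{\alpha}$, for some $\alpha>1/2$, with sufficiently high probability.

The proof in \cite{XCK}, which is the only one we know of, has two stages. The first compares the optimal and the selected phase configurations for each channel realization. This requires an $\ell_1$ perturbation lemma, which is then averaged to bound the regret by the posterior covariance. The second stage compares the realized information matrix with the sum of its conditional means. It invokes the matrix Azuma inequality, whose proof in \cite{Tropp} rests on Lieb's concavity theorem.

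Lighter tools are known for both tasks. In the bandit literature, Russo and Van Roy \cite{RVR} analyze Thompson sampling by probability matching, that is, by the equality in law of the true parameter and its posterior sample. For linear rewards and Gaussian priors, regret bounds of order $\sqrt{T}$ up to logarithms are given in \cite{KO,ZDV}. In probability theory, dimension-free tail bounds for martingales in Hilbert space are due to Kallenberg and Sztencel \cite{KS} and Pinelis \cite{Pinelis}.

We keep the two-stage outline of \cite{XCK} and use these ideas to remove the main tool from each stage. Our contributions are the following.
\begin{itemize}
\item We obtain the regret decomposition from one chain of inequalities. After probability matching, only the selected configuration appears, so no perturbation lemma is needed. The constant drops from $4\sqrt2$ to $2$.
\item We prove the main theorem of \cite{XCK} without matrix exponentials or trace concavity. Each slot contributes a rank-one matrix, whose spectral and Frobenius norms agree. The increment bound used in \cite{XCK} therefore holds in a Euclidean norm, where a scalar convexity argument suffices.
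\item Separately, we prove sublinear regret with no growth condition, and we show that growth with exponent $\alpha>1/2$ cannot persist when the RIS has at least two elements.
\end{itemize}

Section II recalls the model and the policy. Section III states the main result, whose entire proof is in Appendices \ref{app:slot} and \ref{app:main}. Section IV examines the growth condition, and Section V closes with a summary.

\section{System Model and Bandit Policy}

This section fixes the notation. The model and the policy are those of \cite{XCK}.

\subsection{System Model}

An RIS with $N$ elements has a fixed, unknown cascaded channel $\hh\sim\mathcal{CN}(\mathbf{0},\Sig_0)$, where $\Sig_0$ is positive definite. In slot $t$, the controller selects $\bb_t\in\mathbb{C}^N$ with entries of modulus one and observes
\begin{equation}
y_t=\bb_t^{\top}\hh+\xi_t .
\end{equation}
The noise samples $\xi_t\sim\mathcal{CN}(0,\sigma^2)$, with $\sigma>0$, are independent of each other, of $\hh$, and of the controller's randomization. Let $\F_t$ be the $\sigma$-field generated by $\bb_1,y_1,\ldots,\bb_t,y_t$. The selection rule depends on $\hh$ only through past observations, so it cancels in Bayes' formula. Hence the law of $\hh$ given $\F_t$ is $\mathcal{CN}(\bm{\mu}_t,\Sig_t)$, where $\bm{\mu}_t\triangleq\E[\hh\mid\F_t]$ and
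\begin{equation}
\Sig_t=\big(\Sig_0^{-1}+\sigma^{-2}\GG_t\big)^{-1},\qquad
\GG_t\triangleq\sum_{s=1}^{t}\bb_s^{*}\bb_s^{\top}.
\label{eq:posterior}
\end{equation}
The superscript $*$ denotes entrywise conjugation.

\subsection{Phase Configuration by Thompson Sampling}

Given $\F_{t-1}$, the policy draws $\hh'_t\sim\mathcal{CN}(\bm{\mu}_{t-1},\Sig_{t-1})$, conditionally independently of $\hh$, and sets
\begin{equation}
[\bb_t]_n=e^{-j\angle[\hh'_t]_n},\qquad n=1,\ldots,N.
\end{equation}
In particular, $\hh'_t$ and $\hh$ have the same law. Applying the same rule to $\hh$ gives the configuration $\bb_*$ that maximizes the received power $|\bb^{\top}\hh|^2$.

\section{Performance Analysis}

We first bound the regret of one slot by the posterior covariance. We then bound the covariance under the information-growth condition.

\subsection{Bayesian Regret}

The Bayesian received-power regret over $T$ slots is
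\begin{equation}
\R_T\triangleq\sum_{t=1}^{T}r_t,\qquad
r_t\triangleq\E\big[|\bb_*^{\top}\hh|^2-|\bb_t^{\top}\hh|^2\big].
\end{equation}
The expectation averages over the channel, the noise, and the posterior samples.

\subsection{Regret Decomposition via Probability Matching}

The regret $r_t$ compares two configurations on one channel. The next lemma is proved by comparing two channels, $\hh'_t$ and $\bm{\mu}_{t-1}$, under the single configuration $\bb_t$.

\begin{lem}[\textbf{One-slot Regret Bound}]
\label{lem:slot}
Let $S^2\triangleq\E\|\hh\|_2^2$. For every $t\ge1$,
\begin{equation}
r_t\le 2\sqrt{N}\,\E\big[\|\hh'_t\|_2\,|\bb_t^{\top}(\hh'_t-\bm{\mu}_{t-1})|\big]
\le 2NS\sqrt{\E[\tr\Sig_{t-1}]}.
\label{eq:slot}
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:slot}.
\end{proof}

Summing \eqref{eq:slot} over $t$ gives the regret decomposition \cite[Theorem~1]{XCK}, with $2$ in place of $4\sqrt2$.

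\subsection{Regret under the Information-Growth Condition}

Define the conditional information of slot $t$ and the smallest eigenvalue of its running sum by
\begin{equation}
\QQ_t\triangleq\E[\bb_t^{*}\bb_t^{\top}\mid\F_{t-1}],\qquad
\Lambda_t\triangleq\lambda_{\min}\Big(\sum_{s=1}^{t}\QQ_s\Big).
\end{equation}

\begin{thm}[\textbf{Conditional Regret Bound}]
\label{thm:main}
Let $\Sig_0=\II_N$. Suppose that the numbers $m_t>0$ and $q_t\ge0$ satisfy
\begin{equation}
\mathbb{P}(\Lambda_t\le m_t)\le q_t,\qquad t\ge1.
\label{eq:condition}
\end{equation}
Then, for every $T\ge1$,
\begin{equation}
\R_T\le 2N^2\Big(1+\sum_{t=1}^{T-1}\sqrt{\varepsilon_t}\Big),\qquad
\varepsilon_t\triangleq\frac{1}{1+\frac{m_t}{2\sigma^2}}+q_t+2\exp\Big(-\frac{m_t^2}{32N^2t}\Big).
\label{eq:main}
\end{equation}
In particular, if $m_t=c_\alpha t^{\alpha}$ with $c_\alpha>0$ and $\alpha\in(1/2,1]$, then
\begin{equation}
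\R_T\le 2\sqrt2\,N^{3/2}\Bigg(\sqrt N+\sum_{t=1}^{T-1}\bigg(\frac{N}{1+\frac{c_\alpha}{2\sigma^2}t^{\alpha}}+Nq_t
+N^2\exp\Big(-\frac{c_\alpha^2\,t^{2\alpha-1}}{128N^2}\Big)\bigg)^{1/2}\Bigg),
\label{eq:original}
\end{equation}
and $\sum_{t=1}^{T}\sqrt{q_t}=o(T)$ implies $\R_T/T\to0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The second part of Theorem \ref{thm:main} is \cite[Theorem~2]{XCK}, with the leading constant $4\sqrt2$ replaced by $2\sqrt2$. The tail estimate in its proof is a special case of \cite[Theorem~3.5]{Pinelis}. We derive it in full, by applying Hoeffding's chord argument \cite{Hoeffding} to the hyperbolic-cosine potential used in \cite{Pinelis}.

\section{Sublinear Regret without Information Growth}

The results of this section are not used in the proof of Theorem \ref{thm:main}. They clarify the role of its hypothesis.

\subsection{An Unconditional Bound}

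The first inequality in \eqref{eq:slot} involves the posterior uncertainty only along the configuration that is about to be probed. The standard elliptical potential argument (see, e.g., \cite{APS}) sums these uncertainties for any sequence of configurations. This gives a received-power analogue of the linear-reward bounds in \cite{RVR,KO,ZDV}.

\begin{thm}[\textbf{Unconditional Sublinear Regret}]
\label{thm:free}
Let $\Sig_0=\II_N$. For every $T\ge1$,
\begin{equation}
\R_T\le 2N\sqrt{N(N+1)(N+\sigma^2)\,T\ln(1+T/\sigma^2)}.
\label{eq:free}
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:free}.
\end{proof}

Thus $\R_T/T\to0$ whether or not the growth condition holds.

\subsection{A Limit on Information Growth}

Probing a direction orthogonal to the optimal configuration costs received power. Small regret therefore restricts $\Lambda_t$.

\begin{prop}[\textbf{Regret Cost of Information}]
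\label{prop:cost}
Let $\Sig_0=\II_N$ and $N\ge2$. For every $t\ge1$,
\begin{equation}
2\,\E\big[|h_1h_2|\,\Lambda_t\big]\le\R_t .
\label{eq:cost}
\end{equation}
Consequently, $\Lambda_t/t^{\alpha}\to0$ in probability for every $\alpha>1/2$.
\end{prop}
\begin{proof}
See Appendix \ref{app:cost}.
\end{proof}

For $N\ge2$ and $m_t=c_\alpha t^\alpha$ with $\alpha>1/2$, condition \eqref{eq:condition} thus forces $\liminf_{t}q_t\ge1$. The finite-horizon bound \eqref{eq:original} remains valid, but the premise $\sum_{t\le T}\sqrt{q_t}=o(T)$ is never met. Sublinear regret should therefore be deduced from Theorem \ref{thm:free}. This asymptotic fact does not conflict with the simulations in \cite{XCK}, which track the information growth for $1000$ slots. It is consistent with the $\sqrt t$ scale found for linear bandits on spheres, both as a lower bound \cite{BGCG} and in experiments with Thompson sampling \cite{GBB}.

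\section{Conclusion}

We gave an elementary proof of the conditional regret theorem of Xu, Chen, and Kam, with a smaller constant. Probability matching replaces the phase-perturbation lemma, and scalar convexity replaces the matrix Azuma inequality. The same one-slot bound yields $O(\sqrt{T\log T})$ regret without an information-growth condition.

\appendices

\section{Proof of Lemma \ref{lem:slot}}
\label{app:slot}

Write $\bb,\hh',\bm{\mu}$ for $\bb_t,\hh'_t,\bm{\mu}_{t-1}$. Since $\hh$ and $\hh'$ have the same law, $\E|\bb_*^{\top}\hh|^2=\E|\bb^{\top}\hh'|^2$. Since $\E[\hh\mid\F_{t-1},\hh']=\bm{\mu}$, Jensen's inequality gives $\E|\bb^{\top}\hh|^2\ge\E|\bb^{\top}\bm{\mu}|^2$. Using $|x|^2-|y|^2\le2|x||x-y|$, then $\|\bb\|_2=\sqrt N$ and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
r_t\le\E\big[|\bb^{\top}\hh'|^2-|\bb^{\top}\bm{\mu}|^2\big]
&\le2\sqrt N\,\E\big[\|\hh'\|_2\,|\bb^{\top}(\hh'-\bm{\mu})|\big]\\
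&\le2N\sqrt{\E\|\hh'\|_2^2\;\E\|\hh'-\bm{\mu}\|_2^2}
=2NS\sqrt{\E[\tr\Sig_{t-1}]}.
\end{align*}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $\XX_s\triangleq\QQ_s-\bb_s^{*}\bb_s^{\top}$ and $\MM_t\triangleq\sum_{s=1}^{t}\XX_s$. The Frobenius norm of $\bb_s^{*}\bb_s^{\top}$ is $N$, and that of its conditional mean is at most $N$. Hence $\|\XX_s\|_{\mathrm F}\le K\triangleq2N$.

Condition on $\F_{s-1}$ and put $a\triangleq\|\MM_{s-1}\|_{\mathrm F}$. Expanding the square gives
\[
\|\MM_s\|_{\mathrm F}^2\le a^2+K^2+2\tr(\MM_{s-1}\XX_s).
\]
By Cauchy--Schwarz, the right side lies in $[(a-K)^2,(a+K)^2]$, and its conditional mean is the midpoint $a^2+K^2$. For $\theta>0$, the function $x\mapsto\cosh(\theta\sqrt x)$ is a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord over this interval yields
\[
\E\big[\cosh(\theta\|\MM_s\|_{\mathrm F})\mid\F_{s-1}\big]
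\le\frac{\cosh(\theta(a-K))+\cosh(\theta(a+K))}{2}
=\cosh(\theta a)\cosh(\theta K).
\]
Therefore $\E\cosh(\theta\|\MM_t\|_{\mathrm F})\le(\cosh\theta K)^t$. Since $e^x/2\le\cosh x\le e^{x^2/2}$, Markov's inequality with $\theta=m_t/(8N^2t)$ gives
\begin{equation}
\mathbb{P}\big(\|\MM_t\|_{\mathrm F}\ge m_t/2\big)
\le2e^{2\theta^2N^2t-\theta m_t/2}
=2\exp\Big(-\frac{m_t^2}{32N^2t}\Big).
\label{eq:tail}
\end{equation}

Outside the events in \eqref{eq:condition} and \eqref{eq:tail}, we have $\GG_t=\sum_{s\le t}\QQ_s-\MM_t\succeq(m_t/2)\II_N$, so \eqref{eq:posterior} gives $\tr\Sig_t\le N/(1+m_t/(2\sigma^2))$. In all cases $\tr\Sig_t\le N$. Thus $\E[\tr\Sig_t]\le N\varepsilon_t$. Lemma \ref{lem:slot} with $S=\sqrt N$ now gives $r_1\le2N^2$ and $r_{t+1}\le2N^2\sqrt{\varepsilon_t}$, which sum to \eqref{eq:main}.

For $m_t=c_\alpha t^\alpha$, the number $N\varepsilon_t$ is at most twice the $t$-th radicand in the sum in \eqref{eq:original}, so \eqref{eq:original} follows. Finally, $\alpha>1/2$ gives $\sqrt{\varepsilon_t}\le\sqrt{q_t}+o(1)$, and averaging over $t$ proves the last assertion.

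\section{Proof of Theorem \ref{thm:free}}
\label{app:free}

Put $w_t\triangleq\bb_t^{\top}\Sig_{t-1}\bb_t^{*}\in[0,N]$ and $\bm{\zeta}_t\triangleq\Sig_{t-1}^{-1/2}(\hh'_t-\bm{\mu}_{t-1})$. Both $\hh'_t$ and $\bm{\zeta}_t$ have law $\mathcal{CN}(\mathbf{0},\II_N)$, so their norms have fourth moment $N(N+1)$. The first inequality in \eqref{eq:slot} and H\"older's inequality with exponents $(4,4,2)$ give
\begin{equation}
r_t\le2\sqrt N\,\E\big[\|\hh'_t\|_2\|\bm{\zeta}_t\|_2\sqrt{w_t}\big]
\le2N\sqrt{(N+1)\,\E[w_t]}.
\label{eq:width}
\end{equation}
By \eqref{eq:posterior}, $\det\Sig_t^{-1}=(1+w_t/\sigma^2)\det\Sig_{t-1}^{-1}$. Using $\ln(1+x)\ge x/(1+x)$, and then the arithmetic-geometric mean inequality with $\tr\GG_T=NT$, we obtain
\begin{equation}
\sum_{t=1}^{T}\frac{w_t}{N+\sigma^2}
\le\sum_{t=1}^{T}\ln\Big(1+\frac{w_t}{\sigma^2}\Big)
=\ln\det(\II_N+\sigma^{-2}\GG_T)
\le N\ln\Big(1+\frac{T}{\sigma^2}\Big).
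\label{eq:potential}
\end{equation}
Substituting \eqref{eq:width} and \eqref{eq:potential} into $\R_T^2\le T\sum_{t=1}^{T}r_t^2$ proves \eqref{eq:free}.

\section{Proof of Proposition \ref{prop:cost}}
\label{app:cost}

Let $\vv\triangleq[e^{j\angle h_1},-e^{j\angle h_2},0,\ldots,0]^{\top}$, so that $\|\vv\|_2^2=2$. For a slot $s$, put $z_n\triangleq[\bb_s]_ne^{j\angle h_n}$. Since $|z_n|=1$ and $z_1-z_2=\bb_s^{\top}\vv$,
\begin{align*}
|\bb_*^{\top}\hh|^2-|\bb_s^{\top}\hh|^2
&=\Big(\sum_{n}|h_n|\Big)^2-\Big|\sum_{n}|h_n|z_n\Big|^2\\
&=\sum_{k<n}|h_kh_n|\,|z_k-z_n|^2
\ge|h_1h_2|\,\vv^{\mathrm H}\bb_s^{*}\bb_s^{\top}\vv .
\end{align*}
Conditional independence gives $\E[\bb_s^{*}\bb_s^{\top}\mid\F_{s-1},\hh]=\QQ_s$. Taking expectations and summing over $s$, we find
\[
\R_t\ge\E\Big[|h_1h_2|\,\vv^{\mathrm H}\Big(\sum_{s=1}^{t}\QQ_s\Big)\vv\Big]
\ge2\,\E\big[|h_1h_2|\,\Lambda_t\big],
\]
which is \eqref{eq:cost}. For $\alpha>1/2$, Theorem \ref{thm:free} then shows that the nonnegative variable $|h_1h_2|\Lambda_t/t^{\alpha}$ tends to zero in mean. The factor $|h_1h_2|$ is almost surely positive and does not depend on $t$, so $\Lambda_t/t^{\alpha}\to0$ in probability.

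\end{document}
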